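# Blow-Up and Sharp Step-Size Thresholds of Pseudo-Mirror Descent for Poisson Intensity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online estimation of a normalized Poisson intensity by pseudo-mirror descent with a Gaussian kernel, run exactly or with a small compression budget. Existing guarantees for this method assume smoothness and moment bounds, although the Poisson update divides by the current estimate. We ask whether this update is stable, and answer without those assumptions. For every constant step-size and every initialization, the estimate tends to infinity almost surely throughout the interior of any convex observation window. For step-sizes $\eta t^{-a}$ with $0\le a<1$, the expected risk grows at least like $\exp(\exp(ct^{1-a}))$. Almost sure consistency nevertheless holds exactly when $a$ is at least a threshold set by the shape of the window: $d/(d+1)$ for a polytope in $\mathbb R^d$, and $(d+1)/(d+3)$ for a ball. In particular, the Robbins–Monro conditions are insufficient for $d\ge2$. We also give a convergence bound for a variant that caps each new kernel weight at one.

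## I. Introduction

Many estimation problems ask for a nonnegative function, and the intensity of a point process is a standard example [3]. Pseudo-mirror descent [2] keeps its estimate $f_t$ positive by updating $\log f_t$ in a reproducing kernel Hilbert space (RKHS). Chakraborty, Rajawat and Koppel [1] combined it with kernel orthogonal matching pursuit (KOMP), as used in [4], and called the resulting sparse method SPPPOT. On the Poisson problem, which motivates both [1] and [2], a sample $x_t$ adds to $\log f_t$ a kernel of weight $\eta_t/f_t(x_t)$, where $\eta_t$ is the step-size.

The guarantees for these methods are conditional. Theorem 1 of [1] bounds the expected sub-optimality for all time under a small constant step-size. It assumes smoothness in the dual variable, a Polyak–Łojasiewicz inequality, and correlation and moment bounds on the pseudo-gradient. For the Poisson update, [1] checks the sign condition that defines a pseudo-gradient. Since $1/f_t(x_t)$ is unbounded, a basic question remains: *for which step-sizes does the Poisson iteration actually converge?*

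There is a good reason to expect stability. A large weight $J$ raises the estimate everywhere, into a region where updates are bounded, and the excess then drains away. We show, however, that it drains unevenly. The log-estimate first returns to zero at the boundary of the window, in a dip so narrow that the data miss it until its depth is a power of $J$. The next large weight is then exponential in a power of $J$. Our contributions are to:

1. prove that this cascade occurs almost surely for every constant step-size (Theorem 1);
2. prove that the expected risk diverges for all step-sizes $\eta t^{-a}$ with $0\le a<1$ (Theorem 2);
3. find the exact range of $a$ giving almost sure consistency on polytopes and balls, including the critical value, with no smoothness assumption on the intensity (Theorem 3);
4. bound the error of a capped update (Proposition 4).

**Additional Context.** Explicit methods are known to be unstable when gradients grow quickly. Gradient descent on $e^x+e^{-x}$ diverges from large initial points [5, Example 3], and Euler discretizations of Langevin diffusions can be transient [6]. In those examples each overshoot lands where the gradient is larger still. Here the gradient after an overshoot is bounded, and the instability comes from gaps in the sample. Theorem 2 borrows from Hutzenthaler, Jentzen and Kloeden [7] the idea that a rare event with very fast growth can destroy convergence in mean. Clipping is an established remedy for fast-growing gradients [8], [9], and Proposition 4 is an instance of it.

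Recent guarantees for online density estimation by mirror descent [10] concern a fixed finite mixture with bounded density ratios, which excludes the unbounded weights studied here. We know of no earlier convergence or divergence theorem for the Poisson iteration under assumptions on the data alone.

## II. Problem Formulation

**Notation.** The window $\mathcal X\subset\mathbb R^d$ is compact and convex, and is scaled to have volume $|\mathcal X|=1$. Integrals, minima and level sets are taken over $\mathcal X$. We use the kernel
$$\kappa(x,y)=\exp(-|x-y|^2/2\sigma^2),$$
and write $\kappa_x=\kappa(x,\cdot)$ and $\kappa_0=\min_{\mathcal X\times\mathcal X}\kappa>0$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$. Put $\|z\|_{C^2}=\max(|z|+|\nabla z|+\|\nabla^2z\|_{\rm op})$. Then $\max|z|\le\|z\|$, and $\|z\|_{C^2}\le C_\kappa\|z\|$ for some $C_\kappa\ge1$. We write $\log^*t$ for the number of times the logarithm must be applied to bring $t$ below one.

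We observe i.i.d. points $x_1,x_2,\dots$ whose density $f^\star$ is the normalized intensity, and set $\mathcal F_t=\sigma(x_1,\dots,x_{t-1})$. The Poisson risk of [1] is
$$R(f)=\int f-\int f^\star\log f .$$
It is minimized at $f^\star$. We write $z^\star=\log f^\star$.

## III. Projected Pseudo-Mirror Descent

Let $\nu$ be a probability measure on $\mathcal X$ that is not carried by a hyperplane, and put $m=\int\kappa_u\,\nu(du)$. The uniform measure on a grid gives the quadrature rule of [1], and Lebesgue measure gives exact integration. We always have $\|m\|\le1$ and $\kappa_0\le m\le m_+:=\max m<1$.

With $f_t=e^{z_t}$, the Poisson pseudo-gradient is $g_t=m-\kappa_{x_t}/f_t(x_t)$. The iteration of [1, Example 2] is
$$z_{t+1}=z_t+w_t\kappa_{x_t}-\eta_tm+e_t,\qquad w_t=\eta_te^{-z_t(x_t)}. \tag{1}$$
Here $e_t\in\mathcal H$ is the compression error. We use only the KOMP guarantee $\|e_t\|\le\epsilon_t$, where $\epsilon_t$ is the budget. The uncompressed method has $e_t=0$.

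**A convex reformulation.** Suppose $\nu$ is Lebesgue measure. Then $g_t$ is the gradient in $\mathcal H$, at $z_t$, of the convex loss
$$\Phi_t(z)=e^{-z(x_t)}+\int z .$$
This loss is familiar from likelihood ratio estimation [11]. The excess of its mean over the value at $z^\star$ is the Itakura–Saito divergence
$$D(z)=\int\big(e^{-v}+v-1\big),\qquad v=z-z^\star .$$
Note that $D(z_t)\to0$ implies $z_t\to z^\star$ in $L^1$. Convexity and $\langle\kappa_{x_t},m\rangle\ge0$ give, for every $u\in\mathcal H$,
$$\|z_{t+1}-u\|^2\le\|z_t-u\|^2-2\eta_t\big(\Phi_t(z_t)-\Phi_t(u)\big)+w_t^2+\eta_t^2+2\epsilon_t\|z_{t+1}-u\|. \tag{2}$$

## IV. Convergence Analysis

We impose the following conditions.

**Assumption 1.** There are constants with $0<p_-\le f^\star\le p_+<\infty$ on $\mathcal X$.

**Assumption 2.** The initial point $z_1\in\mathcal H$ is fixed, and $\eta_t=\eta t^{-a}$ with $\eta>0$ and $0\le a<1$.

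**Assumption 3.** The error $e_t$ is $\mathcal F_{t+1}$-measurable, and $\|e_t\|\le\epsilon_t\le\alpha_0\eta_t$ for a deterministic sequence $\epsilon_t$. Here
$$\alpha_0=\min\{\alpha_1/(4C_\kappa),\ \kappa_0(1-m_+)/8\},$$
with $\alpha_1$ as in Lemma 2 below.

The constant $\alpha_0$ depends only on $\mathcal X$, $\sigma$ and $\nu$. Assumption 3 thus covers the budget $\epsilon=\alpha\eta$ of [1] for every $\alpha\le\alpha_0$. Positive constants $c,C$ may change from line to line and depend on $\mathcal X,\sigma,\nu,p_\pm,\eta,a,z_1$.

Put
$$\tau_t=1+\sum_{s<t}\eta_s\asymp t^{1-a},\qquad W_t=\sum_{s<t}w_s,\qquad A=\log(1/\alpha_0).$$
Call step $t$ a *hit* if $z_t(x_t)<A$, and a *miss* otherwise. A miss has $w_t\le\alpha_0\eta_t$. By (1), pointwise on $\mathcal X$,
$$z_{t+1}\ge z_t+\kappa_0w_t-2\eta_t\quad\text{at every step}, \tag{3}$$
$$z_{t+1}\le z_t-\kappa_0\eta_t/2\quad\text{at a miss}. \tag{4}$$

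We say that the iteration **blows up** if both of the following hold:

- $f_t\to\infty$ uniformly on compact subsets of the interior of $\mathcal X$;
- the number of hits among the first $t$ steps is $\log^*t+O(1)$.

By Fatou's lemma, blow-up implies $R(f_t)\to\infty$ and $D(z_t)\to\infty$.

Set $\theta=d$ if $\mathcal X$ is a polytope, and $\theta=(d+1)/2$ if it is a ball. A ball is taken to have center $0$ and radius $\varrho$. We need four deterministic lemmas, proved in Appendices A–D. The first bounds the iterate whenever it is low somewhere.

**Lemma 1.** Let $\|\cdot\|_\bullet$ be either $\|\cdot\|$ or $\|\cdot\|_{C^2}$. For $s\le t$,
$$\|z_t\|_\bullet+W_t-W_s\le C\big(\|z_s\|_\bullet+\tau_t-\tau_s+(\min z_t)_+\big).$$

The second says how narrow a dip can be, and shows that a draining kernel produces a narrow one.

**Lemma 2.** (i) Let $z\in\mathcal H$, $\|z\|_{C^2}\le N$ and $0<h\le1$. The set $\{z\le\min z+hN\}$ contains $B\cap\mathcal X$ for a closed ball $B$ with $|B\cap\mathcal X|\ge ch^d$. If $\mathcal X$ is a polytope or a ball, this holds with $ch^\theta$.

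(ii) There is $\alpha_1\in(0,\kappa_0/2]$ such that, whenever $x\in\mathcal X$ and $\|\tilde m-m\|_{C^2}\le\alpha_1$, the function $\phi=\log(\kappa_x/\tilde m)$ satisfies
$$\phi(y)\ge\min\phi+c\operatorname{dist}(y,\partial\mathcal X)^2,\qquad |\{\phi\le\min\phi+h\}|\le Ch^{1/2}.$$
The last bound improves to $Ch^\theta$ if $\mathcal X$ is a polytope. It does so for a ball as well if $\nu$ is Lebesgue measure and $|x|\ge\varrho/2$.

The third shows how samples in one place lower the estimate in another, whatever their weights.

**Lemma 3.** There is $r>0$ such that each $y\in\mathcal X$ admits $x_0\in\mathcal X$ and $q\in(0,1)$ with the following property. Put $U=B(x_0,r)\cap\mathcal X$. If $x_k\in U$, or if step $k$ is a miss, then
$$z_{k+1}(y)-qz_{k+1}(x)\le z_k(y)-qz_k(x)-\alpha_0\eta_k\qquad\text{for all }x\in U.$$

The fourth uses the analyticity of the kernel.

**Lemma 4.** Fix $\beta,\zeta>0$. For all large $t$, every $z\in\mathcal H$ with $\|z\|\le t^2$ and $|\{|z|\le\log^2t\}|\ge\zeta$ satisfies $\|z\|_{C^2}\le t^\beta$.

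### A. Almost Sure Blow-Up under Constant Step-Size

Let $K=8/(\alpha_1\kappa_0)$, and let $J_0>\eta$ be a large constant. Call step $s$ a *burst* if
$$w_s\ge\max\{J_0,\ K\|z_s\|_{C^2},\ a\tau_s\}.$$
If $a>0$ and $\mathcal X$ is a ball, we also require $|x_s|\ge\varrho/2$. The next two lemmas are proved in Appendices E and F.

**Lemma 5.** Suppose that $a=0$, or that $\mathcal X$ is a polytope or a ball, $\nu$ is Lebesgue measure and $a<\theta/(1+\theta)$. If $J_0$ is large enough, then $\mathbb P(\text{blow-up}\mid\mathcal F_{s+1})\ge1/2$ on the event that $s$ is a burst.

Fix such a $J_0$. Let $\pi_t(n)$ be the conditional probability, given $\mathcal F_t$, of a burst in $[t,t+n]$.

**Lemma 6.** Let $a=0$. There are $p\ge2$ and $N_0$ such that, for all $t$ and all $N\ge N_0$, we have $\pi_t(N^2)\ge N^{-p}$ on the event $\|z_t\|_{C^2}\le N$.

This bound deteriorates with $N$, so it does not by itself force a burst. We will combine it with the fact that the weights must, on average, compensate for the drift $-\eta m$.

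**Theorem 1.** Under Assumptions 1–3 with any constant step-size $\eta>0$, iteration (1) blows up almost surely.

*Proof.* By Lévy's zero–one law, $\mathbb P(\text{blow-up}\mid\mathcal F_t)$ converges almost surely to the indicator of blow-up. By Lemma 5, it therefore suffices to show that there are almost surely infinitely many bursts.

If $w_t>\eta$, then $\min z_t<0$, and Lemma 1 gives $\|z_t\|_{C^2}\le Ct$. So there is a constant $M$ such that every step with $w_t\ge Mt$ is a burst. Put $\hat w_t=w_t\mathbf 1\{t\text{ is not a burst}\}$, so that $\hat w_t\le Mt$. We claim that, for all large $t$,
$$\mathbb E[\hat w_t\mid\mathcal F_t]\le t^{-1}+Ct^{1/2}\pi_t(t^{1/4})+Ct\,\pi_t(C\log t). \tag{5}$$
Set $\beta=1/(4p)$ and $L=\log^2t$, and define $\zeta$ by $1-2p_+\zeta=e^{-\kappa_0\eta/4}$.

*Case 1: $\|z_t\|_{C^2}\le t^\beta$.* Then $\hat w_t\le Ct^{1/4}$, and $\pi_t(t^{1/4})\ge t^{-1/4}$ by Lemma 6.

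*Case 2: $\min z_t>L$.* Then $w_t\le1/t$.

*Case 3: $|\{z_t<-L\}|\ge\zeta$.* A sample in this set has weight at least $Mt$, so $\pi_t(0)\ge p_-\zeta$.

*Case 4: none of the above.* Lemma 1 gives $\|z_t\|\le t^2$, and Lemma 4 then gives $|\{|z_t|\le L\}|<\zeta$. Hence a sample falls in $G=\{z_t>L\}$ with probability at least $e^{-\kappa_0\eta/4}$. For $v\in[1/t,Mt]$, put
$$n=\Big\lceil\frac{2}{\kappa_0\eta}\log\frac{2Mt}{v}\Big\rceil\le C\log t .$$
Suppose $x_t,\dots,x_{t+n-1}\in G$. These steps are all misses by (3), because $L-2\eta n\ge A$. So $z_{t+n}\le z_t-\kappa_0\eta n/2$ by (4). If also $x_{t+n}\in\{\eta e^{-z_t}>v\}$, then $w_{t+n}\ge2Mt\ge M(t+n)$, and step $t+n$ is a burst. By independence of the samples,
$$\pi_t(C\log t)\ge e^{-\kappa_0\eta n/4}\,\mathbb P(w_t>v\mid\mathcal F_t)\ge c\,(v/t)^{1/2}\,\mathbb P(w_t>v\mid\mathcal F_t).$$
Integrating the tail gives
$$\mathbb E[\hat w_t\mid\mathcal F_t]\le t^{-1}+C\pi_t(C\log t)\int_0^{Mt}(t/v)^{1/2}dv .$$
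This proves (5) in every case.

Fix a large $t_1$, and let $S\le\infty$ be the first burst at or after $t_1$. Multiply (5) by $\mathbf 1\{S\ge t\}/(t\log t)$, take expectations, and sum:
$$\mathbb E\sum_{t_1\le t<S}\frac{w_t}{t\log t}\le C+C\sum_{t\ge t_1}\left[\frac{\mathbb P(t\le S\le t+t^{1/4})}{t^{1/2}}+\frac{\mathbb P(t\le S\le t+C\log t)}{\log t}\right].$$
A value $S=s$ contributes to $O(s^{1/4})$ terms of the first kind and $O(\log s)$ terms of the second, all with $t\asymp s$. The right side is therefore finite.

On $\{S=\infty\}$ we have $w_t<Mt$ for $t\ge t_1$, so (1) gives
$$-C\log t\le z_t(x_t)\le C+W_t-\kappa_0\eta t/2 .$$
Thus $W_t\ge ct$ eventually, and summation by parts gives $\sum_{t\ge t_1}w_t/(t\log t)=\infty$. It follows that $\mathbb P(S=\infty)=0$. Since $t_1$ can be arbitrarily large, there are infinitely many bursts. ∎

Theorem 1 applies even when the data are uniform, integration is exact, there is no compression, and the method starts at the solution $z_1=0$.

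### B. Divergence in Mean

**Theorem 2.** Under Assumptions 1–3, for all large $t$,
$$\mathbb E[R(f_t)-R(f^\star)]\ge\exp\big(\exp(ct^{1-a})\big).$$

*Proof.* Fix $y\in\partial\mathcal X$, and take $x_0$ and $q$ from Lemma 3. Let $E_t$ be the event that $x_1,\dots,x_{t-1}$ lie within $t^{-2}$ of $x_0$ and that $x_t$ lies within $t^{-2}$ of $y$. Then $\mathbb P(E_t)\ge(ct^{-2d})^t$. We work on $E_t$ with $t$ large, and put $u_k=z_k(x_0)$.

For $k<t$, Lemma 1 shows that $|u_k-z_k(x_k)|\le1$ whenever either value is at most $A$. If $u_k\le-1-\log(2/\kappa_0)$, it follows that $\kappa_0w_k\ge2\eta_k$, and so $u_{k+1}\ge u_k$ by (3). Since $u_k$ never falls by more than $2\eta$ in one step, we get $u_k\ge-C$ for $k\le t$. Hence $w_k\le C$ for $k<t$. If $u_k>A+1$, then step $k$ is a miss and $u_{k+1}\le u_k$. So also $u_k\le C$ for $k\le t$.

Lemma 3 with $x=x_0$ now gives $z_t(y)\le C-\alpha_0\tau_t$. Together with Lemma 1, this yields
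$$\|z_t\|_{C^2}\le C\tau_t,\qquad w_t\ge e^{\alpha_0\tau_t/2}\qquad\text{on }E_t. \tag{6}$$
By (3), $z_{t+1}\ge e^{\alpha_0\tau_t/3}$ on all of $\mathcal X$. The excess risk is always nonnegative, so
$$\mathbb E[R(f_{t+1})-R(f^\star)]\ge\tfrac12(ct^{-2d})^t\exp\big(e^{\alpha_0\tau_t/3}\big).$$
The claim follows from $\tau_t\asymp t^{1-a}$. ∎

Under our assumptions, the conclusion of [1, Theorem 1] therefore fails on the Poisson problem for every constant step-size.

### C. The Threshold for Almost Sure Convergence

From here on, $\nu$ is Lebesgue measure. Errors from a quadrature rule that is refined over time may be included in $e_t$. Let $\bar z_t=\sum_{s\le t}\eta_sz_s/\sum_{s\le t}\eta_s$.

**Theorem 3.** Let Assumptions 1–3 hold, let $\mathcal X$ be a polytope or a ball, and put
$$a_\star=\frac{\theta}{1+\theta}=\begin{cases}d/(d+1)&\text{for a polytope},\\ (d+1)/(d+3)&\text{for a ball}.\end{cases}$$

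**(i)** If $a<a_\star$, then with positive probability the iteration blows up and $D(\bar z_t)\to\infty$.

**(ii)** If $a\ge a_\star$ and $\sum_t\epsilon_t<\infty$, then $D(\bar z_t)\to0$ almost surely. If also $a>1/2$, which is automatic for $d\ge2$, then $D(z_t)\to0$ almost surely. If in addition $z^\star\in\mathcal H$, then almost surely $f_t\to f^\star$ uniformly.

*Proof.* (i) By (6), step $t$ is a burst on $E_t$ when $t$ is large. Lemma 5 gives blow-up with positive probability. On that event $\bar z_t\to\infty$ in the interior of $\mathcal X$, and Fatou's lemma applies.

(ii) The condition $a\ge a_\star$ means that
$$\eta_t\tau_t^\theta\le C. \tag{7}$$
We use the relative Vapnik–Chervonenkis inequality [12, Theorem 5.1] in the following form. Given $n$ i.i.d. points and $\mu>0$, every closed ball of probability at least $\mu$ contains at least $n\mu/2$ of the points, except with probability at most $4(2n+1)^{d+1}e^{-n\mu/16}$.

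We apply it to $x_{t-n},\dots,x_{t-1}$, with deterministic $n=n_t=o(t)$ and $\mu=\mu_t$ such that $n\mu/\log t\to\infty$. By the Borel–Cantelli lemma, its conclusion then holds almost surely for all large $t$. It holds for all balls at once, so the ball may depend on the data. Put $\omega_t=\eta_te^{-\min z_t}$, which is $\mathcal F_t$-measurable and bounds $w_t$.

*Step 1: the weights are at most $t^{o(1)}$.* Let $\ell=(\log t)^{2/3}$ and $n=\lceil\ell/\eta_t\rceil$, and suppose $\min z_t\le0$. By Lemmas 1 and 2(i), the set $\{z_t\le\min z_t+\ell\}$ contains some $B\cap\mathcal X$ of probability at least $\mu=c(\ell/\tau_t)^\theta$. By (7), $n\mu\ge c\ell^{1+\theta}\ge c(\log t)^{4/3}$. So, for large $t$, some $s\in[t-n,t)$ has $z_t(x_s)\le\min z_t+\ell$.

On the other hand,
$$z_t(x_s)\ge z_s(x_s)+w_s-2(\tau_t-\tau_s)\ge\log\eta_s-C\ell ,$$
because $z_s(x_s)+w_s=\log\eta_s+w_s-\log w_s$. Hence, almost surely for large $t$,
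$$\min z_t\ge\log\eta_t-C(\log t)^{2/3},\qquad \omega_t\le t^{o(1)}. \tag{8}$$
These bounds are immediate when $\min z_t>0$.

*Step 2: an improved norm bound.* Let $s<t$ be the last step with $z_s(x_s)\le0$, if there is one. Then $W_s\le C\tau_s$ by Lemma 1, $w_s\le t^{o(1)}$ by (8), and each later weight is at most its step-size. So $W_t=O(\tau_t)$, and $\sum_{s<t}w_s^2\le\tau_tt^{o(1)}$.

Sum (2) with $u=0$, using $\Phi_s(z_s)\ge\min z_s\ge-C\log s$ for large $s$. For $Z_t=\max_{s\le t}\|z_s\|$, this gives
$$Z_t^2\le\tau_tt^{o(1)}+2Z_t\sum_s\epsilon_s .$$
Thus $Z_t\le\tau_t^{1/2}t^{o(1)}$, and eventually $\|z_t\|_{C^2}\le\tau_t^{2/3}$.

*Step 3: the weights vanish.* Now let $n=\lceil1/\eta_t\rceil$, and again suppose $\min z_t\le0$. By Step 2 and Lemma 2(i), the set $\{z_t\le\min z_t+1\}$ contains some $B\cap\mathcal X$ of probability at least $c\tau_t^{-2\theta/3}$. By (7), it contains at least $c\tau_t^{\theta/3}$ of the last $n$ samples. For each of them, (3) gives $z_s(x_s)\le\min z_t+C$, and so $w_s\ge c\omega_t$. By (3) and (8),
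$$0\ge\min z_t\ge\min z_{t-n}+c\tau_t^{\theta/3}\omega_t-C\ge c\tau_t^{\theta/3}\omega_t-C\log t .$$
If instead $\min z_t>0$, then $\omega_t\le\eta_t$. Hence $\omega_t\to0$ almost surely.

*Step 4: the averaged iterate.* We now have $\sum_{s<t}(w_s^2+\eta_s^2)=o(\tau_t)$ and $Z_t=o(\tau_t)$. For fixed $u\in\mathcal H$, summing (2) gives
$$\sum_{s<t}\eta_s\big(\Phi_s(z_s)-\Phi_s(u)\big)\le o(\tau_t). \tag{9}$$
Each summand differs from its conditional mean $\eta_s(D(z_s)-D(u))$ by the centered version of $w_s-\eta_se^{-u(x_s)}$.

For uniformly bounded, nonnegative, $\mathcal F_{s+1}$-measurable $Y_s$, the martingale $\sum_{s<t}(Y_s-\mathbb E[Y_s\mid\mathcal F_s])$ has predictable variation $O(\sum_{s<t}\mathbb E[Y_s\mid\mathcal F_s])$. By the martingale strong law [13, §§12.13–12.14], it is $o(\tau_t)$ on the event that $\sum_{s<t}Y_s=O(\tau_t)$. Apply this to $\eta_se^{-u(x_s)}$, and to $w_s\mathbf 1\{\omega_s\le1\}$, which eventually equals $w_s$. Then (9) becomes
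$$\limsup_{t\to\infty}\ \tau_t^{-1}\sum_{s<t}\eta_sD(z_s)\le D(u).$$

The space $\mathcal H$ is dense in $C(\mathcal X)$ [14], and $z^\star$ is an almost everywhere limit of uniformly bounded continuous functions. So $D(u)\to0$ along some sequence in $\mathcal H$. Therefore, almost surely,
$$\tau_t^{-1}\sum_{s<t}\eta_sD(z_s)\to0. \tag{10}$$
Convexity gives $D(\bar z_t)\to0$.

*Step 5: the last iterate.* Let $a>1/2$, and choose $\beta>0$ with $2a-2d\beta>1$. On $\{D(z_t)\le1\}$ we have $\int(|z_t|+e^{-z_t})\le C$. Lemmas 1 and 4 then give $\|z_t\|_{C^2}\le t^\beta$ for all $t$ beyond a deterministic time. By Lemma 2(i), $\int e^{-z_t}\ge ct^{-d\beta}e^{-\min z_t}$. Hence, on this event,
$$\|z_{t+1}-z_t\|\le\omega_t+2\eta_t\le C\eta_tt^{d\beta}\le1. \tag{11}$$
Also $\|\nabla D(z_t)\|\le C$, and $\mathbb E[g_t\mid\mathcal F_t]=\nabla D(z_t)$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, we obtain
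$$\mathbb E[D(z_{t+1})\mid\mathcal F_t]\le D(z_t)+C\epsilon_t+C\eta_t^2t^{2d\beta}\qquad\text{on }\{D(z_t)\le1\}.$$
The same inequality therefore holds everywhere with $\min\{D,1\}$ in place of $D$. The error terms are summable, so $\min\{D(z_t),1\}$ converges almost surely. By (10), its limit is zero.

Finally, suppose $z^\star\in\mathcal H$. By (2),
$$(1-\epsilon_t)\,\mathbb E[\|z_{t+1}-z^\star\|^2\mid\mathcal F_t]\le\|z_t-z^\star\|^2+\omega_t^2+\eta_t^2+\epsilon_t .$$
Since (11) holds eventually, $\sum_t\omega_t^2<\infty$ almost surely. The Robbins–Siegmund theorem [15] shows that $\|z_t\|$ is bounded. The iterates are thus equicontinuous, so their convergence in $L^1$ is uniform. ∎

The threshold does not depend on $\eta$, the bandwidth or the intensity. In the plane it is $2/3$ for a square and $3/5$ for a disc. The schedule $\eta_t=\eta t^{-0.62}$ satisfies the Robbins–Monro conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. It is almost surely consistent on the disc, but blows up with positive probability on the square.

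### D. Convergence in Mean with Capped Weights

Capping the new weight costs nothing and preserves the kernel expansion on which KOMP operates.

**Proposition 4.** Let Assumption 1 hold and $z^\star\in\mathcal H$. Run (1) with $w_t=\min\{\eta_te^{-z_t(x_t)},1\}$, any deterministic step-sizes $\eta_t\le p_-/e^2$, and any deterministic budgets $\epsilon_t$. Put $Q_t=\int\min\{|z_t-z^\star|,|z_t-z^\star|^2\}$. Then, with $C$ depending only on $p_-$,
$$\sum_{t\le T}\eta_t\,\mathbb EQ_t\le C\Big[\|z_1-z^\star\|^2+\sum_{t\le T}\eta_t^2+\Big(\sum_{t\le T}\epsilon_t\Big)^2\Big].$$

*Proof.* Put $v=z_t-z^\star$ and $r=\min\{e^{-v},f^\star/\eta_t\}$. Expanding the square gives
$$\mathbb E[\|z_{t+1}-e_t-z^\star\|^2\mid\mathcal F_t]\le\|v\|^2+\eta_t\int\big[-2v(1-r)+\eta_tr^2/f^\star\big]+\eta_t^2 .$$
Where $v\ge-2$, we have $r=e^{-v}$ and $\eta_tr^2/f^\star\le C\eta_t$. Where $v<-2$, we have $r\ge e^2$ and $\eta_tr^2/f^\star\le r\le v(1-r)$. In both regions $v(1-r)\ge\frac12\min\{|v|,v^2\}$. So $\rho_t^2=\mathbb E\|z_t-z^\star\|^2$ satisfies
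$$\rho_{t+1}^2\le\rho_t^2-\tfrac12\eta_t\mathbb EQ_t+C\eta_t^2+2\epsilon_t\rho_{t+1}.$$
Summing and applying Young's inequality bounds $\max_{t\le T+1}\rho_t^2$ by a multiple of the bracket in the statement. Summing again, with the $Q_t$ terms retained, proves the claim. ∎

A constant step-size of order $T^{-1/2}$ with budget $1/T$ thus gives an average error of order $T^{-1/2}$.

## V. Conclusion

We determined the long-run behavior of pseudo-mirror descent on the Poisson problem that motivated it. Constant step-sizes lead to almost sure blow-up, and no schedule $\eta t^{-a}$ with $0\le a<1$ keeps the expected risk bounded. On polytopes and balls, almost sure consistency has an exact threshold that depends on the shape of the window.

The divergence results are asymptotic, and we have not optimized $\alpha_0$ or estimated the time of the first burst. They therefore do not conflict with the finite-horizon, mini-batch experiments of [1]. Mini-batches, other kernels and the quasi-Newton method of [1], which uses a different gradient, are not covered here.

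## Appendix A: Proof of Lemma 1

Summing (3) gives
$$\kappa_0(W_t-W_s)\le\min z_t+\|z_s\|_\bullet+2(\tau_t-\tau_s).$$
By (1), $\|z_t\|_\bullet\le\|z_s\|_\bullet+C_\kappa\big(W_t-W_s+2(\tau_t-\tau_s)\big)$. The two bounds together prove the lemma. ∎

## Appendix B: Proof of Lemma 2

When $\mathcal X$ is a ball we use two facts. A cap of small height $h$ has volume comparable to $h^{(d+1)/2}$, and
$$|y-x|^2\le2x\cdot(x-y)\qquad\text{for }|y|\le|x|=\varrho. \tag{12}$$

(i) Scale so that $N=1$, and let $x$ minimize $z$. The set
$$B=\{y:\nabla z(x)\cdot(y-x)+|y-x|^2/2\le h\}$$
is a closed ball, and Taylor's theorem gives $z\le\min z+h$ on $B\cap\mathcal X$. Since $B\supset B(x,h/2)$ and $\mathcal X$ is convex, $|B\cap\mathcal X|\ge ch^d$.

Now let $\mathcal X$ be a ball. If $\nabla z(x)=0$, then $B=B(x,\sqrt{2h})$, and the volume is at least $ch^{d/2}$. Otherwise $|x|=\varrho$ and $\nabla z(x)=-\mu x$ with $0<\mu\le1/\varrho$. By (12), $B$ contains the cap $\{y\in\mathcal X:x\cdot(x-y)\le h/(1+\mu)\}$.

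(ii) Up to an additive constant,
$$\phi(y)=\frac{x\cdot y}{\sigma^2}-\Lambda(y)+\xi(y),$$
where
$$\Lambda(y)=\log\int e^{u\cdot y/\sigma^2-|u|^2/2\sigma^2}\nu(du),\qquad \xi=\log(m/\tilde m).$$
The Hessian of $\Lambda$ is $\sigma^{-4}$ times the covariance of an exponential tilt of $\nu$. Since $\nu$ is not carried by a hyperplane, $\nabla^2\Lambda\succeq2\lambda I$ on $\mathcal X$ for some $\lambda>0$. We can make $\|\xi\|_{C^2}$ as small as needed by decreasing $\alpha_1$. So we may assume $\nabla^2\phi\preceq-\lambda I$.

Let $r=\operatorname{dist}(y,\partial\mathcal X)$. Comparing $\phi(y)$ with its average at two opposite points at distance $r$ gives $\phi(y)\ge\min\phi+\lambda r^2/2$. The points within distance $r$ of $\partial\mathcal X$ have volume at most $Cr$. This proves the two general bounds.

For a polytope, write $y=\sum_v\mu_vv$ as a convex combination of vertices. Strong concavity gives
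$$\phi(y)-\min\phi\ge\frac\lambda2\sum_v\mu_v|v-y|^2=\frac\lambda4\sum_{v,v'}\mu_v\mu_{v'}|v-v'|^2\ge c\big(1-\max_v\mu_v\big).$$
The last expression is at least a constant times the distance from $y$ to the nearest vertex. This gives the bound $Ch^d$.

For a ball, $\Lambda$ is radial and convex. So $\tilde\phi=\phi+\Lambda-\max\Lambda$ satisfies $\tilde\phi\le\phi$, with equality on the sphere. Choose $\alpha_1$ so that $|\nabla\xi|\le\varrho/(4\sigma^2)$ and $\|\nabla^2\xi\|_{\rm op}\le1/(8\sigma^2)$. Since $|x|\ge\varrho/2$, we have $|\nabla\tilde\phi|\ge\varrho/(4\sigma^2)$.

Thus $\tilde\phi$ is minimized at a point $y_*$ of the sphere, which also minimizes $\phi$. There $\nabla\tilde\phi(y_*)=-\mu y_*$ with $\mu\ge1/(4\sigma^2)$. By Taylor's theorem and (12),
$$\phi(y)-\min\phi\ge\tilde\phi(y)-\tilde\phi(y_*)\ge\frac{y_*\cdot(y_*-y)}{8\sigma^2}.$$
The sublevel set therefore lies in a cap of height $Ch$. ∎

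## Appendix C: Proof of Lemma 3

Since $m(y)$ is an average of $\kappa(\cdot,y)$, some $x_0\in\mathcal X$ has $\kappa(x_0,y)\le m(y)$. Put
$$\Delta=\kappa_0(1-m_+)/2,\qquad q=m(y)+\Delta<1,\qquad r=\sigma\Delta/3 .$$
The kernel is $1/\sigma$-Lipschitz in each argument. Hence, for $x,x'\in U$,
$$\kappa(x',y)\le m(y)+\Delta/3\le q\,\kappa(x',x).$$
Moreover, $m(y)-qm(x)\ge m(y)(1-m_+)-\Delta\ge\Delta$.

Consider the change in $z(y)-qz(x)$ at step $k$. The kernel term contributes at most $0$ if $x_k\in U$, and at most $\alpha_0\eta_k$ at a miss. The drift contributes at most $-\Delta\eta_k$, and the error at most $2\alpha_0\eta_k$. Since $\Delta\ge4\alpha_0$, the total is at most $-\alpha_0\eta_k$. ∎

## Appendix D: Proof of Lemma 4

We use two inequalities for a polynomial $P$ of degree at most $n$ on a convex body $\mathcal X$ of unit volume:

- the Remez inequality of Brudnyi and Ganzburg [16]: $\max|P|\le(4d/|E|)^n\sup_E|P|$ for measurable $E\subset\mathcal X$ of positive volume;
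- the Markov inequality [17]: $\max|\nabla P|\le Cn^2\max|P|$.

Let $\omega\sim N(0,\sigma^{-2}I)$, whose law is the spectral measure of $\kappa$. For unit vectors $v_i$, the reproducing property and Hölder's inequality give
$$|\partial_{v_1}\cdots\partial_{v_k}z|\le\|z\|\Big(\mathbb E\prod_i(\omega\cdot v_i)^2\Big)^{1/2}\le\|z\|\,\sigma^{-k}\sqrt{2^kk!}.$$
So the Taylor polynomial $P$ of $z$ of degree $n$, about a point of $\mathcal X$, satisfies $\|z-P\|_{C^2}\le\|z\|C^n/\sqrt{n!}$.

Take $n=\lceil5\log t/\log\log t\rceil$. Then $\sqrt{n!}=t^{5/2+o(1)}$ and $C^n=t^{o(1)}$, so this error is at most $1$ for large $t$. With $E=\{|z|\le\log^2t\}$, the two polynomial inequalities give
$$\|z\|_{C^2}\le1+Cn^4(4d/\zeta)^n(1+\log^2t)=t^{o(1)}. \qquad ∎$$

## Appendix E: Proof of Lemma 5

Put $b=a/(1-a)$. Let $(\theta_-,\theta_+)=(1/2,d)$ if $a=0$, and $\theta_-=\theta_+=\theta$ otherwise. In the latter case $b<\theta$. In both cases we can fix $\gamma\in(0,1)$ with
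$$\frac{b}{\theta_-}<\gamma<\frac{1+b}{1+\theta_+}. \tag{13}$$
Set $\delta=(\gamma\theta_--b)/4>0$.

Condition on $\mathcal F_{s+1}$, where $s$ is a burst. Put $J=w_s$ and $h=J^{-\gamma}$, and let $s'\le\infty$ be the next hit. We first show that, with probability at least $1-J^{-\delta}$, step $s'$ is a much larger burst. All constants are independent of $s$, $J$ and $J_0$.

*The shape of the iterate.* Put $T_t=\tau_t-\tau_s$. For $s<t\le s'$,
$$z_t=J\kappa_{x_s}-T_tm+r_t,$$
where $r_t$ collects $z_s$, the kernels added at misses, and the errors. Therefore
$$\|r_t\|_{C^2}\le J/K+2C_\kappa\alpha_0T_t\le\alpha_1\max\{\kappa_0J/4,\ T_t\}.$$
Let $t_0$ be the first time with $T_t\ge\kappa_0J/4$. For $s<t<t_0$ we have $z_t\ge\kappa_0J/2$, so no hit occurs. Thus $s'\ge t_0$, and $\min z_{t_0}\ge0$ by (3).

For $t_0\le t\le s'$, the function $\tilde m_t=m-r_t/T_t$ satisfies the hypothesis of Lemma 2(ii) and lies between $\kappa_0/2$ and $2$. We have
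$$z_t=T_t\tilde m_t(e^{\phi_t}-1),\qquad \phi_t=\log\frac{J\kappa_{x_s}}{T_t\tilde m_t}.$$

Let $I=\{t:t_0\le t\le s',\ \min z_t\ge-hJ\}$. The event $\{t\in I\}$ belongs to $\mathcal F_t$. By (4), $I$ is an interval starting at $t_0$, along which $z_t$ decreases pointwise. For $t\in I$ we have $-hJ\le J-\kappa_0T_t/2$. Hence $I$ is finite, and on it
$$T_t\asymp J,\qquad \eta_t\asymp J^{-b},\qquad \|z_t\|_{C^2}\le CJ,\qquad \min\phi_t\ge-Ch .$$
When $a>0$, the estimate of $\eta_t$ uses $\tau_s\le J/a$.

It follows that $\{z_t<A\}\subset\{\phi_t\le C/J\}\subset\{\phi_t\le\min\phi_t+Ch\}$. By Lemma 2(ii), for $t\in I$,
$$|\{z_t<A\}|\le Ch^{\theta_-}, \tag{14}$$
$$z_t(y)\ge J\big(c\operatorname{dist}(y,\partial\mathcal X)^2-Ch\big). \tag{15}$$
After decreasing $c$, (15) also holds for $s<t<t_0$.

*The next hit is not too late.* If $s'\notin I$, then $\min z_t$ descends from a nonnegative value to below $-hJ$ without a hit, in steps of size at most $CJ^{-b}$. So at least $chJ^{1+b}$ times in $I$ have $\min z_t\le-hJ/2$. At each of them, Lemma 2(i) gives a conditional hit probability of at least $ch^{\theta_+}$. Therefore
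$$\mathbb P(s'\notin I)\le\exp\big(-cJ^{1+b-\gamma(1+\theta_+)}\big).$$
The power of $J$ here is positive by (13).

*The next hit is not too shallow.* The sets $\{z_t<A\}$ increase along $I$, so their union also satisfies the bound (14). By (4), a given point has $-J^{2\delta}\le z_t<A$ for at most $CJ^{2\delta+b}$ times in $I$. Hence
$$\mathbb P\big(s'\in I,\ z_{s'}(x_{s'})\ge-J^{2\delta}\big)\le p_+\,\mathbb E\sum_{t\in I}|\{-J^{2\delta}\le z_t<A\}|\le CJ^{2\delta+b}h^{\theta_-}=CJ^{-2\delta}.$$

For large $J_0$, the two exceptional events have total probability at most $J^{-\delta}$. Outside them, $s'\in I$ and
$$\exp(J^\delta)\le w_{s'}\le\eta e^{J}.$$
Also $\|z_{s'}\|_{C^2}+a\tau_{s'}\le CJ$, and (15) places $x_{s'}$ within $C\sqrt h$ of $\partial\mathcal X$. So $s'$ is a burst.

*Iteration.* Repeat the argument at each successive burst $s=s_1,s_2,\dots$, with weights $J_1,J_2,\dots$. For large $J_0$ the weights at least double, so the total failure probability is at most $\sum_{k\ge0}(2^kJ_0)^{-\delta}\le1/2$.

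If no failure occurs, (15) gives locally uniform divergence in the interior, and the $s_k$ are the only hits from time $s$ on. For large $k$, the numbers $L_k=\delta J_k^\delta/2$ satisfy $L_{k+1}\ge e^{L_k}$, while $2J_{k+1}\le e^{2J_k}$. Hence $\log^*J_k=k+O(1)$. Since $\tau_{s_{k+1}}-\tau_{s_k}\asymp J_k$, also $\log^*s_k=k+O(1)$. This gives the required count of hits. ∎

## Appendix F: Proof of Lemma 6

Put $n=\lceil3\log N/(\alpha_0\eta)\rceil$. Let $k_0$ be the first time at or after $t$ with $\min z_{k_0}<A$. By (4), $k_0-t\le CN$. Let $y$ minimize $z_{k_0}$, and take $U$ and $q$ from Lemma 3. Consider the following stages, stopped as soon as a burst occurs.

1. The $n$ samples starting at time $k_0$ fall in $U$.
2. No requirement is imposed until the first $k_1\ge k_0+n$ with $\min z_{k_1}<A$.
3. The samples at times $k_1\le k<k_2$ fall in $U$. Here $k_2$ is the first time at or after $k_1$ with $\min_Uz_{k_2}<A$, or $k_1+n$ if that is earlier.
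4. The sample $x_{k_2}$ falls within $N^{-2}$ of a minimizer of $z_{k_2}$.

At most $2n$ samples are required to lie in $U$, and each requirement is determined by the past. So all requirements are met with conditional probability at least $c^{2n+1}N^{-2d}$. This is at least $N^{-p}$ for a suitable $p$ and all large $N$.

Suppose they are met and no burst occurs before $k_2$. At a hit in stage 1, Lemma 1 gives $\|z_k\|_{C^2}\le CN$. Since the step is not a burst, $w_k\le CN$. Hence $z_{k_0+n}\le CnN$. All steps in stages 2 and 3 are misses, so (4) gives $k_2-t\le CnN\le N^2$.

We claim that $\min z_{k_2}\le A-3\log N$. If $k_2=k_1+n$, this follows from (4). Otherwise some $x\in U$ has $z_{k_2}(x)<A$. Lemma 3 applies at every step in $[k_0,k_2)$, and $z_{k_0}(x)\ge z_{k_0}(y)$. Therefore
$$z_{k_2}(y)\le qA+(1-q)z_{k_0}(y)-\alpha_0\eta n\le A-3\log N .$$

Lemma 1 now gives $\|z_{k_2}\|_{C^2}\le CnN\le N^2$. By stage 4, $w_{k_2}\ge\eta e^{-A-1}N^3$. For large $N$ this exceeds $\max\{J_0,KN^2\}$, so $k_2$ is a burst. ∎
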